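\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Opt}{\mathrm{Opt}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Early Stopping of Ensemble Classifiers\\ with Logarithmically Many Base Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority-vote ensemble can be sped up by executing only some of its $N$ base models. Kalman and Moscovich computed the best strategies that track the running vote count. In this paper, we optimize over all strategies, including those that choose the next base model and remember which one cast each vote. Suppose that the number of positive votes is uniformly distributed, and that the probability of disagreeing with the full ensemble must be at most $e^{-L}$ whatever the votes are. Count-based strategies then need at least order $\sqrt{LN}$ base models on average. For ensembles that produce at most $e^h$ distinct vote vectors, we show that the optimal rate is
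\[
\sqrt{Lh\log(eN/h)}+L\log(eN/L),
\]
for all $8\log N\le h\le N$ and $\log 8\le L\le N$. For large forests on $p$ features it is $(L+\sqrt{pL})\log N$, an exponential improvement in $N$. When $h=o(L\log N)$ and $L=N^{o(1)}$, the optimum is $(1+o(1))L\log N$ for every such ensemble. For an infinite base class closed under negation, the rate is $\log N$ or $\sqrt N$ according to whether its VC dimension is finite. The strategy that attains these rates is explicit, can be calibrated on unlabeled data, and extends to weighted and multi-class ensembles.
\end{abstract}

\section{Introduction}

A binary ensemble classifier, such as a random forest \citep{Breiman}, predicts
\begin{equation}\label{eq:ensemble}
f(\x)=\sign\bigl(f_1(\x)+\dots+f_N(\x)\bigr),\qquad f_i:\mathcal X\to\{-1,+1\}.
\end{equation}
\citet{KM} asked how many of the base models $f_i$ can be skipped if a small rate of disagreement with $f$ is tolerated. They execute the base models in a random order, and use linear programming to find the optimal rule for stopping on the basis of the running count. The count, however, omits which base model cast which vote. The following example shows what this information can be worth.

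Suppose that 5,101 of 10,001 base models vote positive on some input. A random sample must contain thousands of votes before its count reliably reveals the winner. Now suppose that we hold a forecast of each individual vote, which happens to be right but which we do not trust. For the majority to be negative, at least 101 of the 5,101 positive forecasts would have to be wrong. Checking 350 of them at random would then expose an error with probability above $99.9\%$, so 350 executions suffice. In reality no such forecast is given, and it has to be built from the votes that we pay for. This leads to the question of this paper:
\begin{quote}
\emph{How few base models must be executed, at a given disagreement rate, when every strategy is allowed?}
\end{quote}

\subsection{Our Contribution}

We answer this question for the \emph{minimixed} criterion of \citet{KM}, which minimizes the average runtime subject to a worst-case disagreement rate $\alpha=e^{-L}$. The answer depends on the logarithm $h$ of the number of vote vectors that the ensemble can produce. When the number of positive votes is uniformly distributed, the optimal runtime over this class of ensembles has order
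\begin{equation}\label{eq:phi}
\Phi_N(h,L):=\sqrt{Lh\log(eN/h)}+L\log(eN/L)
\end{equation}
(Theorem~\ref{thm:main}). Count-based strategies pay at least order $\sqrt{LN}$, which corresponds to $h=N$, on every ensemble. Yet $h=O(\log N)$ for any base class of finite VC dimension. When $h=o(L\log N)$ we also find the leading constant, which is the same for every ensemble (Theorem~\ref{thm:constant}).

Section~\ref{sec:theory} presents the strategy and the lower bounds. It also extends the strategy to weighted and multi-class votes, two cases left open by \citet{KM}. Section~\ref{sec:computation} treats calibration and computational overhead. Section~\ref{sec:classes} derives the optimal rates for forests and for general base classes, and Section~\ref{sec:discussion} discusses limitations.

\subsection{Related Work}

Count-based early stopping was studied by \citet{HL}, \citet{Basilico} and \citet{Schwing}, and optimized exactly by \citet{KM}. \citet{Wang} optimize a fixed order of execution together with thresholds on the running score. \citet{Gkenosis} study adaptive orders when the votes are independent and the answer must be exact.

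The closest result to ours comes from boosting. \citet{Alon} show that $O(\gamma^{-1}\log m)$ base classifiers, combined by a rule more complex than a vote, fit $m$ examples of margin $\gamma$. Their idea of separating oppositely labeled examples already gives a runtime of order $h\log(eN/h)$, provided that a complete list of the possible vote vectors is known and trusted. We use this bound in one case of Theorem~\ref{thm:main} and do not claim it as new. \citet{Yan} study the related problem of estimating a statistic of a classifier from a known class by queries.

Our strategy draws on two lines of work. Its forecasts are those of the halving algorithm \citep{Littlestone}. The idea of querying the most uncertain coordinate, so that later mistakes are more informative, is due to \citet{Hegedus}, and \citet{Kothari} used it for quantum oracle identification. Its stopping rule uses an empirical Bernstein supermartingale \citep{Howard,WSR}. Checking untrusted predictions by sampling is familiar from comparison audits of elections \citep{Stark} and from active inference \citep{Zrnic,Xu}. What we add is a choice of stakes that links the two, so that the penalties for all wrong forecasts are paid from a single information budget. To our knowledge, the resulting rates, the matching lower bounds and the dichotomy for base classes are new.

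\section{Theory}\label{sec:theory}

In Section~\ref{sec:defs} we define strategies and the optimization problem. We construct a strategy in Section~\ref{sec:upper}, give lower bounds in Section~\ref{sec:lower}, and combine them in Section~\ref{sec:optimal}. Section~\ref{sec:multi} covers weights and multiple classes. The proofs are in the supplementary material, and Table~\ref{tab:symbols} lists the main symbols. Throughout, $N\ge3$ is odd and logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:symbols}
\begin{tabular}{cl}
\toprule
\bf Symbol & \bf Meaning\\
\midrule
$v$ & Vote vector $(f_1(\x),\dots,f_N(\x))$\\
$V$ & Set of vote vectors obtained as $\x$ ranges over $\mathcal X$\\
$n$ & Number of positive entries of $v$\\
$\Delta,\ \gamma$ & Mean vote $\Delta=(2n-N)/N$ and margin $\gamma=|\Delta|$\\
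$B$ & Runtime: the number of distinct base models executed\\
$\alpha,\ L$ & Allowable disagreement rate, and $\log(1/\alpha)$ (capped where stated)\\
$h$ & Bound on $\log|V|$, or on the description length of $v$\\
$[\,\cdot\,]$ & Indicator of a condition\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strategies and Their Evaluation}\label{sec:defs}

A \emph{strategy} is a randomized decision tree on $\{-1,+1\}^N$. Given the votes seen so far, it either executes a base model of its choice or stops and outputs a sign. It may be designed with knowledge of the ensemble and the input distribution, but it never reads $\x$. It is \emph{count-based} if it uses a uniformly random order and its decisions depend only on the numbers of positive and negative votes seen.

A strategy is \emph{$\alpha$-safe on a set $U$} if, for every $v\in U$, its output differs from $\sign\Delta$ with probability at most $\alpha$. It is \emph{$\alpha$-safe} if this holds for $U=\{-1,+1\}^N$. For a given ensemble and input distribution, define
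\begin{align*}
\Opt(\alpha)&:=\inf\{\E[B]:\text{the strategy is $\alpha$-safe}\},\\
\Opt_V(\alpha)&:=\inf\{\E[B]:\text{the strategy is $\alpha$-safe on $V$}\}.
\end{align*}
The first is the minimixed problem without the restriction to counts. Its guarantee holds even if everything we believe about the ensemble is wrong. The second lets the strategy trust its knowledge of $V$.

An input distribution is \emph{flat} if $n$ is uniform on $\{0,\dots,N\}$. It is \emph{$\kappa$-regular} if $\Pr(\gamma\le x)\le\kappa x$ for all $x>0$. Flat distributions are $2$-regular.

\subsection{Stopping by Forecasting Votes}\label{sec:upper}

Algorithm~\ref{alg} takes a \emph{working model}, which is any probability distribution $P$ on vote vectors. Each round executes two base models. The one whose vote is most uncertain under $P$ serves to improve the forecast, and a random one serves to check it. Votes are stored, so repeated executions are free.

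\begin{algorithm}[t]
\caption{(\textsc{ForecastAndCheck})}\label{alg}
\begin{algorithmic}[1]
\Require a distribution $P$ on $\{-1,+1\}^N$ and parameters $h,L\in[1,N]$
\State $Z_0\gets0$, $W_0\gets0$
\For{$s=1,\dots,N$}
\State $P_s\gets P$ conditioned on the votes seen so far
\State $\hat v_s(i)\gets$ a most likely value of $v_i$ under $P_s$, for each $i$
\State $\delta_s\gets\max_iP_s(v_i\ne\hat v_s(i))$, and $J_s\gets$ a maximizing index
\State compute the stake $\lambda_s$ by \eqref{eq:stake}
\State draw $I_s$ uniformly from $\{1,\dots,N\}$, and execute base models $I_s$ and $J_s$
\State \textbf{if} the votes seen have $P$-probability zero \textbf{then} exit the loop
\State $\xi_s\gets v_{I_s}-\hat v_s(I_s)$, \quad $Y_s\gets\frac1N\sum_i\hat v_s(i)+\xi_s$
\State $Z_s\gets Z_{s-1}+\lambda_sY_s$, \quad $W_s\gets W_{s-1}+\lambda_s^2\xi_s^2$
\State \textbf{if} $|Z_s|\ge W_s+L$ \textbf{then return} $\sign Z_s$
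\EndFor
\State execute all base models and \textbf{return} their majority
\end{algorithmic}
\end{algorithm}

The quantity $Y_s$ is an unbiased estimate of $\Delta$. It enters the test with the stake
\begin{equation}\label{eq:stake}
\lambda_s:=\min\left\{\frac14,\ \sqrt{\frac Lh\Bigl(\log\frac1{\delta_s}+[s\le h]\sqrt{h/s}\Bigr)}\right\},
\end{equation}
where $\lambda_s=1/4$ if $\delta_s=0$. The penalty $W_s$ grows only when a forecast is wrong. Such a mistake uses up at least $\log(1/\delta_s)$ of the description length $\log(1/P(v))$. The stake is chosen so that, apart from an initial allowance, the penalty is at most proportional to this amount. Write $A_t:=\sum_{s\le t}\lambda_s$.

\begin{lemma}[Safety]\label{lem:safe}
For every $P$ and $h$, Algorithm~\ref{alg} is $e^{-L}$-safe.
\end{lemma}

\begin{lemma}[Budget]\label{lem:budget}
If $P(v)\ge e^{-h}$, then after every round $t$ of every run on $v$,
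\[
W_t\le12L\qquad\text{and}\qquad A_t\ge a(t):=\frac t8\min\bigl\{1,\sqrt{L/h}\,\psi(t)\bigr\},
\]
where $\psi(t):=(h/t)^{1/4}$ for $t\le h$ and $\psi(t):=\sqrt{\log(et/h)}$ for $t>h$.
\end{lemma}

The evidence $|Z_t|$ therefore grows like $\gamma A_t$ against a bounded penalty. For margins $\gamma\le\sqrt{L/h}$, define
\begin{equation}\label{eq:T}
T(\gamma):=\min\left\{N,\ \frac L\gamma+\frac{hu}{\sqrt{\log(eu)}}\right\},\qquad u:=\frac{\sqrt{L/h}}{\gamma}\ge1.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] If $P(v)\ge e^{-h}$ and $\gamma\le\sqrt{L/h}$, then $\E[B\mid v]\lesssim T(\gamma)$.
\item[(b)] Under every $\kappa$-regular input distribution,
$\E[B]\lesssim\kappa\,\Phi_N(h,L)+N\Pr\bigl(P(v)<e^{-h}\bigr)$.
\end{enumerate}
\end{theorem}

If $|V|\le e^h$, the uniform model on $V$ makes the last term vanish. More generally, any model that compresses the vote vector gives a speed-up, and a poor model costs only time.

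\subsection{Lower Bounds}\label{sec:lower}

In this subsection $\log8\le L\le N$. The two terms of \eqref{eq:phi} come from two different obstacles. First, even a perfect forecast has to be checked. Part (a) of the next lemma is a standard sensitivity argument \citep[cf.][]{Nisan}, and part (b) shows that a small set of alternatives is enough to force it.

\begin{lemma}[Verification]\label{lem:verify}
Let $v$ have margin $\gamma\le1/8$.
\begin{enumerate}
\item[(a)] Every $e^{-L}$-safe strategy has $\E[B\mid v]\ge\min\{N,L/\gamma\}/128$.
\item[(b)] If $\max\{L,8\log N\}\le h\le N$, there is a set $U\ni v$ of at most $e^{h/2}+1$ vectors such that this bound holds for every strategy that is $e^{-L}$-safe on $U$.
\end{enumerate}
\end{lemma}

Second, the majority can depend on many small blocks of votes, each of which has to be found.

\begin{lemma}[Search]\label{lem:search}
Let $d$ be even with $10L\le d\le N/4$, and let $k:=\lfloor\sqrt{dL/7}\rfloor$. Fix a count $n$ with margin $\gamma\le k/(2d)$. There are a set $U$ of at most $(2k/(d\gamma))^d$ vectors and a distribution on its members of count $n$, under which every strategy that is $e^{-L}$-safe on $U$ has $\E[B]\gtrsim\min\{N,k/\gamma\}$.
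\end{lemma}

For comparison, we record what the usual sampling lower bound gives for counts.

\begin{proposition}[Counts]\label{prop:counts}
For every ensemble and every flat input distribution, every $e^{-L}$-safe count-based strategy has $\E[B]\gtrsim\sqrt{LN}$. If the votes are exchangeable, this holds for all $e^{-L}$-safe strategies.
\end{proposition}

\subsection{The Optimal Runtime}\label{sec:optimal}

The upper and lower bounds match, with no logarithmic gaps.

\begin{theorem}[Optimal rate]\label{thm:main}
Let $8\log N\le h\le N$ and $0\le\alpha\le1/8$. With suprema over all ensembles of size $N$ with $|V|\le e^h$ and all flat input distributions,
\begin{align*}
\sup\Opt(\alpha)&\asymp\Phi_N(h,L)\quad\text{with } L=\min\{\log(1/\alpha),N\},\\
\sup\Opt_V(\alpha)&\asymp\Phi_N(h,L)\quad\text{with } L=\min\{\log(1/\alpha),h\}.
\end{align*}
In each case, a single ensemble and input distribution force $\E[B\mid n]\gtrsim T(\gamma)$ for all counts $n$ with $\gamma\le\min\{1/8,\sqrt{L/h}\}$.
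\end{theorem}

Thus, for $\alpha\ge e^{-h}$, protection against all $2^N$ vote vectors does not change the rate. At $\alpha=0$, the second formula shows that exact evaluation has rate $h\log(eN/h)$. The lower bounds are proved separately for each $n$. The theorem therefore also holds, up to a factor $\kappa$, for any distribution of $n$ whose probabilities are within a factor $\kappa$ of uniform.

When $h$ is small compared with $L\log N$, the supremum is unnecessary and the constant can be identified.

\begin{theorem}[Leading constant]\label{thm:constant}
Consider any sequence of ensembles with $N\to\infty$, $|V|\le e^h$ and flat input distributions. Let $L=\log(1/\alpha)$. If $h=o(L\log N)$ and $L=N^{o(1)}$, then
\[
\Opt(\alpha)=(1+o(1))\log(1/\alpha)\log N.
\]
\end{theorem}

\subsection{Weighted and Multi-Class Ensembles}\label{sec:multi}

Now let the votes lie in $\{1,\dots,K\}$ and carry weights $w_i\ge0$ that sum to one. The ensemble outputs a class of largest total weight, and $\gamma$ is the lead of that class over the runner-up. Let $P$ be a distribution on $\{1,\dots,K\}^N$. We modify Algorithm~\ref{alg} in three ways.
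\begin{itemize}
\item Cap $\delta_s$ at $1/2$, draw $I_s$ from $w$, and use the $w$-weighted mean of the forecasts in $Y_s$.
\item For each ordered pair of classes $(y,z)$, compute $Z_s^{yz}$ and $W_s^{yz}$ after coding $y$ as $+1$, $z$ as $-1$ and all other classes as $0$.
\item Return $y$ once $Z_s^{yz}\ge W_s^{yz}+L$ for all $z\ne y$.
\end{itemize}

\begin{theorem}[Weights and classes]\label{thm:multi}
If $h$ and $L=\log(K/\alpha)$ lie in $[1,N]$, the modified strategy is $\alpha$-safe and satisfies both bounds of Theorem~\ref{thm:upper}.
\end{theorem}

\section{Computation}\label{sec:computation}

The set $V$ need not be known. Given the vote vectors of $m$ independent unlabeled inputs, let $P$ be the model that picks one of them uniformly and flips each vote independently with probability $\eta\in[0,1/2]$. A round of Algorithm~\ref{alg} then takes $O(mN)$ arithmetic operations. Write $H$ for the binary entropy function.

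\begin{corollary}[Calibration]\label{cor:cal}
Suppose that $V$ can be partitioned into $M$ sets of Hamming diameter at most $\eta N$, and that the input distribution is $\kappa$-regular. Let $m=MN$ and $h=\log m+NH(\eta)\le N$. Then Algorithm~\ref{alg} is $e^{-L}$-safe for every calibration sample, and $\E[B]\lesssim\kappa\,\Phi_N(h,L)$ on average over the sample.
\end{corollary}

With $\eta=0$, the optimal rate is attained from $N|V|$ unlabeled inputs. A positive $\eta$ allows for idiosyncratic noise in the votes.

The arithmetic can also be moved offline, by the argument of \citet{Newman}. Suppose that $P$ has $M$ support points. Fixing $I_1,\dots,I_N$ turns the strategy into a deterministic tree with $O(MN)$ nodes, where a full evaluation counts as a leaf. Draw $r=O(Ne^L+N^2)$ such trees. By Chernoff's inequality and a union bound over the $2^N$ vectors, there is a draw for which picking one of the $r$ trees uniformly is $2e^{-L}$-safe and at most doubles $\E[B\mid v]$ for every $v$. The resulting table has size $O(rMN)$ and needs one lookup per executed base model.

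\section{Results for Standard Base Classes}\label{sec:classes}

\subsection{Forests}

The splits of a forest divide the feature space into a grid, and the vote vector is constant on each cell. This bounds $h$ however the forest was trained.

\begin{corollary}[Forests]\label{cor:forest}
Let $\alpha\le1/8$, $L=\log(1/\alpha)\le\sqrt N$ and $1\le p\le\sqrt N$. Over all forests of $N$ trees on $\mathbb R^p$, with axis-parallel splits and at most $N$ leaves per tree, and all flat input distributions,
\[
\sup\Opt(\alpha)\asymp\bigl(L+\sqrt{pL}\bigr)\log N.
\]
The lower bound holds already for trees with at most three leaves.
\end{corollary}

If moreover $p=o(L)$ and $L=N^{o(1)}$, Theorem~\ref{thm:constant} gives $\Opt(\alpha)=(1+o(1))L\log N$ for every such forest. By Proposition~\ref{prop:counts}, count-based strategies need at least order $\sqrt{LN}$ trees on the same forests.

\subsection{General Base Classes}

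For a class $\mathcal F$ of binary classifiers, let $R_{\mathcal F}(N)$ be the supremum of $\Opt(\alpha)$ over all ensembles of $N$ members of $\mathcal F$, with repetitions allowed, and all $4$-regular input distributions. No rate lies strictly between $\log N$ and $\sqrt N$.

\begin{corollary}[Dichotomy]\label{cor:vc}
Fix $\alpha\in(0,1/8]$ and an infinite class $\mathcal F$ that is closed under negation. As $N\to\infty$,
\[
R_{\mathcal F}(N)=\begin{cases}\Theta(\log N)&\text{if $\mathcal F$ has finite VC dimension,}\\ \Theta(\sqrt N)&\text{otherwise,}\end{cases}
\]
with constants that may depend on $\alpha$ and $\mathcal F$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have determined the speed-up that is possible when a strategy may use all the information in the votes. The $\sqrt N$ cost of count-based stopping is necessary for exchangeable votes. It is avoidable whenever the vote vector has a short description, and avoiding it does not weaken the disagreement guarantee.

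These results have limitations. Like \citet{KM}, we measure runtime in base models executed. The bookkeeping requires either arithmetic at prediction time or a table, which has size $N^{O(p)}$ for forests at fixed $\alpha$. The method is therefore best suited to expensive base models whose votes have low-dimensional structure. We did not optimize the constants of Algorithm~\ref{alg} or run experiments, and we make no claim that it beats the linear programs at sizes such as $N=101$.

Of the other two criteria of \citet{KM}, the minimax criterion admits no comparable gain. Lemma~\ref{lem:verify} forces a runtime of order $N$ on any input that is decided by one vote. For the minimean criterion, which constrains only the average disagreement rate, our upper bounds remain valid, but we have not determined the optimal rate. Another open problem is to characterize $\Opt(\alpha)$ for each individual ensemble when the first term of \eqref{eq:phi} dominates.

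\begin{thebibliography}{99}
\bibitem[Alon et al.(2023)]{Alon} Alon, N., Gonen, A., Hazan, E. and Moran, S. (2023). Boosting simple learners. \emph{TheoretiCS} 2. arXiv:2001.11704.
\bibitem[Assouad(1983)]{Assouad} Assouad, P. (1983). Densit\'e et dimension. \emph{Annales de l'Institut Fourier} 33(3).
\bibitem[Basilico et al.(2011)]{Basilico} Basilico, J. D., Munson, M. A., Kolda, T. G., Dixon, K. R. and Kegelmeyer, W. P. (2011). COMET: A recipe for learning and using large ensembles on massive data. arXiv:1103.2068.
\bibitem[Breiman(2001)]{Breiman} Breiman, L. (2001). Random forests. \emph{Machine Learning} 45.
\bibitem[Gkenosis et al.(2018)]{Gkenosis} Gkenosis, D., Grammel, N., Hellerstein, L. and Kletenik, D. (2018). The stochastic score classification problem. arXiv:1806.10660.
\bibitem[Heged\H{u}s(1995)]{Hegedus} Heged\H{u}s, T. (1995). Generalized teaching dimensions and the query complexity of learning. \emph{COLT}.
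\bibitem[Hern\'andez-Lobato et al.(2009)]{HL} Hern\'andez-Lobato, D., Mart\'inez-Mu\~noz, G. and Su\'arez, A. (2009). Statistical instance-based pruning in ensembles of independent classifiers. \emph{IEEE TPAMI} 31(2).
\bibitem[Howard et al.(2021)]{Howard} Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics} 49(2).
\bibitem[Kalman and Moscovich(2026)]{KM} Kalman, J. and Moscovich, A. (2026). Optimal sequential testing for binary ensemble classifiers. arXiv:2606.15237.
\bibitem[Kothari(2014)]{Kothari} Kothari, R. (2014). An optimal quantum algorithm for the oracle identification problem. \emph{STACS}. arXiv:1311.7685.
\bibitem[Littlestone(1988)]{Littlestone} Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. \emph{Machine Learning} 2.
\bibitem[Newman(1991)]{Newman} Newman, I. (1991). Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters} 39(2).
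\bibitem[Nisan(1991)]{Nisan} Nisan, N. (1991). CREW PRAMs and decision trees. \emph{SIAM Journal on Computing} 20(6).
\bibitem[Sauer(1972)]{Sauer} Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory A} 13.
\bibitem[Schwing et al.(2011)]{Schwing} Schwing, A. G., Zach, C., Zheng, Y. and Pollefeys, M. (2011). Adaptive random forest: How many ``experts'' to ask before making a decision? \emph{CVPR}.
\bibitem[Stark(2010)]{Stark} Stark, P. B. (2010). Super-simple simultaneous single-ballot risk-limiting audits. \emph{EVT/WOTE}.
\bibitem[Wang et al.(2018)]{Wang} Wang, S., Gupta, M. and You, S. (2018). Quit when you can: Efficient evaluation of ensembles with ordering optimization. arXiv:1806.11202.
\bibitem[Waudby-Smith and Ramdas(2024)]{WSR} Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society B} 86(1).
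\bibitem[Xu et al.(2024)]{Xu} Xu, Z., Karampatziakis, N. and Mineiro, P. (2024). Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490.
\bibitem[Yan and Zhang(2022)]{Yan} Yan, T. and Zhang, C. (2022). Active fairness auditing. \emph{ICML}.
\bibitem[Zrnic and Cand\`es(2024)]{Zrnic} Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. arXiv:2403.03208.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs}

\subsection*{Notation}

Let $\tau$ be the number of rounds run by Algorithm~\ref{alg}. If $P(v)>0$, the last line of the algorithm can be reached only after $N$ rounds, so $B\le2\tau$. For $\sigma=\pm1$, let
\[
M_t^\sigma:=\exp\bigl(\sigma(Z_t-\Delta A_t)-W_t\bigr).
\]
For the analysis, $Z$ and $W$ are updated in every round that is started, and $M^\sigma$ is frozen after round $\tau$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

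\subsection*{Proof of Lemma~\ref{lem:safe} (Safety)}

Fix $v$ and condition on the rounds before $s$. Then $\hat v_s$ and $\lambda_s$ are fixed, and $\E Y_s=\Delta$. The variable $X=\sigma\lambda_s\xi_s$ lies in $[-1/2,1/2]$ and satisfies $X-\E X=\sigma\lambda_s(Y_s-\Delta)$. Since $e^{x-x^2}\le1+x$ on this interval,
\[
\E\exp(X-\E X-X^2)\le e^{-\E X}(1+\E X)\le1.
\]
Hence $M^\sigma$ is a nonnegative supermartingale with $M_0^\sigma=1$. A wrong answer $\sigma=-\sign\Delta$ requires $\sigma Z_t\ge W_t+L$ for some $t$, and therefore $M_t^\sigma\ge e^L$. By Ville's inequality, this has probability at most $e^{-L}$.\qed

\subsection*{Proof of Lemma~\ref{lem:budget} (Budget)}

Let $q_s$ be the $P_s$-probability of the votes observed in round $s$. The product $q_1\cdots q_t$ is the $P$-probability of all the votes seen, which is at least $P(v)$. Hence $\sum_{s\le t}\log(1/q_s)\le h$. Each possible vote of $J_s$ has probability at most $1-\delta_s$, so $\log(1/q_s)\ge\delta_s$. If $\xi_s\ne0$, then $q_s\le\delta_s$. Therefore
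\begin{equation}\label{eq:budget}
\sum_{s\le t}\delta_s\le h\qquad\text{and}\qquad\sum_{s\le t:\ \xi_s\ne0}\log\frac1{\delta_s}\le h.
\end{equation}
Since $\xi_s^2\le4$ and $\sum_{s\le h}\sqrt{h/s}\le2h$, we get $W_t\le4(L/h)(h+2h)=12L$.

If $t\le h$, every $s\le t$ has $\lambda_s\ge\min\{1/4,\sqrt{L/h}\,\psi(t)\}$, which gives the bound on $A_t$. If $t>h$, then by \eqref{eq:budget} at least half of the rounds $s\le t$ have $\delta_s\le2h/t$. We also have $\delta_s\le1/2$, so in these rounds
\[
\log(1/\delta_s)\ge\max\{\log2,\log(t/2h)\}\ge\tfrac34\log2+\tfrac14\log(t/2h)\ge\tfrac14\log(et/h).
\]
Each of them thus has $\lambda_s\ge\frac14\min\{1,\sqrt{L/h}\,\psi(t)\}$.\qed

\subsection*{Proof of Theorem~\ref{thm:upper} (Upper Bound)}

Let $P(v)\ge e^{-h}$ and $\sigma=\sign\Delta$. On the event $\tau>t$ we have $\sigma Z_t<W_t+L$. By Lemma~\ref{lem:budget}, it follows that
\[
\log M_t^{-\sigma}>\gamma A_t-2W_t-L\ge\gamma a(t)-25L.
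\]
Markov's inequality now gives
\begin{equation}\label{eq:tail}
\Pr(\tau>t\mid v)\le\exp\bigl(25L-\gamma a(t)\bigr).
\end{equation}

(a) Let $T_0=hu/\sqrt{\log(eu)}$ and $T_1=L/\gamma+T_0$. Since $\log(eu)\le u$, every $t\ge T_0$ satisfies $t/h\ge\sqrt u$, and so $\psi(t)^2\ge\frac12\log(eu)$. Using $\gamma\sqrt{L/h}=L/(hu)$, we obtain for these $t$
\[
\gamma a(t)\ge\frac{tL}8\min\Bigl\{\frac\gamma L,\frac1{\sqrt2\,T_0}\Bigr\}\ge\frac{tL}{12T_1}.
\]
Summing \eqref{eq:tail} gives $\E[\tau\mid v]\lesssim T_1$, and $B\le N$ always holds.

(b) Let $E$ be an independent standard exponential variable. By regularity,
\[
\E\min\{1,e^{25L-\gamma a(t)}\}=\Pr\bigl(\gamma a(t)\le25L+E\bigr)\le26\kappa L/a(t).
\]
Regularity forces $\kappa\ge1$, and so
\begin{equation}\label{eq:avgtail}
\Pr\bigl(\tau>t,\ P(v)\ge e^{-h}\bigr)\lesssim\kappa\Bigl(\min\Bigl\{1,\frac Lt\Bigr\}+\frac{\sqrt{Lh}}{t\,\psi(t)}\Bigr).
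\end{equation}
The right side is nonincreasing in $t$, and for any $t_0\ge\max\{h,L\}$,
\begin{equation}\label{eq:integrals}
\int_0^{t_0}\min\Bigl\{1,\frac Lt\Bigr\}dt=L\log\frac{et_0}L,\qquad\int_0^{t_0}\frac{dt}{t\,\psi(t)}=2+2\sqrt{\log\frac{et_0}h}.
\end{equation}
Taking $t_0=N$ bounds the contribution of the vectors with $P(v)\ge e^{-h}$. Any other vector costs at most $N$.\qed

\subsection*{Two Auxiliary Lemmas}

\begin{lemma}[Averaging]\label{lem:avg}
Let the input distribution be flat, and let a strategy be $\frac18$-safe on $V$. Suppose that $\E[B\mid n]\ge g(\gamma)$ for all $n$, where $g:(0,1]\to[0,N]$ is nonincreasing. Then $\E[B]\ge\frac14\int_0^1g$.
\end{lemma}

\begin{proof}
The margin takes each of the values $1/N,3/N,\dots,1$ with probability $2/(N+1)$. Hence $\E[B]\ge\frac12\int_{1/N}^1g\ge\frac12(\int_0^1g-1)$, which suffices if $\int_0^1g\ge2$. Both majorities occur in $V$, so the strategy stops without executing anything with probability at most $1/4$. Thus $\E[B]\ge3/4$, which covers the other case.
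\end{proof}

\begin{lemma}[Urn]\label{lem:urn}
Let $L\ge\log8$, and let $d,a,k$ be integers with $d/2\le a\le5d/8$, $1\le k\le d/8$ and $k^2\le dL/7$. A sequential procedure draws without replacement from an urn of $d$ signs. Suppose that it outputs $+1$ with probability at least $1-e^{-L}$ when $a$ signs are positive, and with probability at most $e^{-L}$ when $a-k$ are positive. Then in the first case it draws more than $d/8$ signs with probability at least $3/8$.
\end{lemma}

\begin{proof}
Let $Q_0$ and $Q_1$ be the joint laws, in the two cases, of the procedure's random seed and the first $\lfloor d/8\rfloor$ signs. After $i<d/8$ draws of which $j$ were positive, the next sign is positive with probability $p_0=(a-j)/(d-i)$ or $p_1=(a-k-j)/(d-i)$. Here $p_1\in[1/4,3/4]$ and $|p_0-p_1|\le8k/(7d)$. The relative entropy of this draw is therefore at most
\[
\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{7k^2}{d^2}.
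\]
By the chain rule, $\mathrm{KL}(Q_0\|Q_1)\le k^2/d\le L/7$.

Let $A$ be the event that the procedure outputs $+1$ after at most $d/8$ draws. If $Q_0(A)\ge1/2$, the data processing inequality gives
\[
\mathrm{KL}(Q_0\|Q_1)\ge Q_0(A)\log\frac1{Q_1(A)}-\log2\ge\frac L2-\log2\ge\frac L6,
\]
a contradiction. So in the first case, more than $d/8$ draws are made with probability at least $7/8-1/2$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:verify} (Verification)}

Let $k=(\gamma N+1)/2\le\gamma N$. Let $F$ be a uniformly random set of $k$ base models on the majority side of $v$. Flipping their votes gives a vector $v^F$ with the opposite majority. The majority side has more than $N/2$ members, so for any set $Q$ with $|Q|\le q\le N/4$,
\begin{equation}\label{eq:miss}
\Pr(F\cap Q=\emptyset)\ge\Bigl(1-\frac k{N/2-q}\Bigr)^q.
\end{equation}
A run on $v$ that avoids $F$ is also a run on $v^F$. Hence, for any distribution of $F$, safety on the vectors $v^F$ implies
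\begin{equation}\label{eq:transfer}
e^{-L}\ge\Pr(\text{correct output and }B\le q\mid v)\cdot\min_{|Q|\le q}\Pr(F\cap Q=\emptyset).
\end{equation}
Take $q=\min\{N/4,L/(32\gamma)\}$. Then \eqref{eq:miss} is at least $(1-4\gamma)^q\ge e^{-8\gamma q}\ge e^{-L/4}$.

For part (b), draw $\lfloor e^{h/2}\rfloor$ independent copies of $F$. The expected number that avoid a given $Q$ is at least $e^{h/4}/2\ge N^2/2$. By Chernoff's inequality, the actual number is below half of its expectation with probability at most $e^{-N^2/16}$. This is less than $2^{-N}$, because $8\log N\le N$ forces $N\ge27$. So there is a list of copies of which a fraction at least $\frac12e^{-L/4}$ avoids each $Q$. Replace $F$ by a uniform member of this list, and let $U$ consist of $v$ and the corresponding vectors $v^F$.

In either part, suppose that $\E[B\mid v]\le q/4$. The first factor in \eqref{eq:transfer} is then at least $3/4-1/8$, which gives $e^{3L/4}\le16/5$. This contradicts $e^L\ge8$. Hence $\E[B\mid v]>q/4\ge\min\{N,L/\gamma\}/128$.\qed

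\subsection*{Proof of Lemma~\ref{lem:search} (Search)}

By symmetry, assume that $S:=2n-N=\gamma N$ is positive. The hypotheses give $1\le k\le d/8$. Set
\[
w=\lfloor N/(4d)\rfloor,\qquad b=\lceil S/(4k)\rceil,\qquad m=\lfloor w/b\rfloor.
\]
Since $S/(4k)\le N/(8d)\le w$, we have $m\ge1$. Since $S/(4k)\le b\le\max\{1,S/(2k)\}$, we also have
\begin{equation}\label{eq:cells}
\tfrac1{16}\min\{N,2k/\gamma\}\le dm\le k/\gamma.
\end{equation}

\emph{Construction.} Form $d$ groups of $2w$ base models. In each group, the first $w$ models vote $+1$ by default and the other $w$ vote $-1$. The remaining models are odd in number and at least $N/2$, so we can give them fixed votes that sum to $S$.

Each group contains $m$ disjoint \emph{cells}. A cell consists of $b$ consecutive models from each half of the group. In group $j$, one cell is \emph{marked} with a sign $\sigma_j$, and all of its models vote $\sigma_j$. The total vote is then $S+2b\sum_j\sigma_j$. Let $U$ be the set of these $(2m)^d$ vectors. By \eqref{eq:cells}, its size is as claimed.

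Choose the marked cells uniformly and independently. Independently of them, arrange the signs uniformly at random, with $d/2$ positive signs under $\mu_0$ and $d/2-k$ under $\mu_1$. Under $\mu_0$ the total vote is $S$. Under $\mu_1$ it is $S-4bk$, which is at most zero and odd, hence negative. We show that $\mu_0$ is the required distribution.

\emph{Many marked cells must be found.} Say that group $j$ is \emph{found} when a model in its marked cell is first executed. Given the random seed and the positions of the marked cells, the run depends on the signs only through the groups found so far. In order of discovery, these signs form a sample without replacement. Lemma~\ref{lem:urn}, with the positions included in the seed, shows that the expected number of groups found under $\mu_0$ is at least $3d/64$.

\emph{Each one is expensive.} Fix $j$. Condition on the seed, on all the signs, and on the marked cells of the other groups. Let $r$ be the number of cells of group $j$ that the strategy would visit if that group cast only default votes. The actual run agrees with this one until it meets the marked cell. Hence group $j$ is found with probability $r/m$, and the expected number of its cells that are visited is at least
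\[
\sum_{i=1}^r\frac{m-i+1}m\ge\frac r2=\frac m2\cdot\frac rm.
\]
Averaging and summing over $j$ gives $\E[B]\ge\frac m2\cdot\frac{3d}{64}$. The claim follows from \eqref{eq:cells}.\qed

\subsection*{Proof of Proposition~\ref{prop:counts} (Counts)}

In both cases, given $n$, the successive votes seen are draws without replacement from an urn of $N$ signs. Let $\gamma\le\frac18\sqrt{L/N}$, and assume by symmetry that $n>N/2$. Lemma~\ref{lem:urn} applies with $d=N$, $a=n$ and $k=(\gamma N+1)/2\le\sqrt{LN}/8$. It gives $\E[B\mid n]\ge3N/64$. Now apply Lemma~\ref{lem:avg}.\qed

\subsection*{Proof of Theorem~\ref{thm:main} (Optimal Rate)}

\emph{Upper bounds.} If $L=\log(1/\alpha)$, apply Lemma~\ref{lem:safe} and Theorem~\ref{thm:upper} with $P$ uniform on $V$. If $L=N$, execute all the base models.

It remains to bound $\Opt_V$ when $L=h$, where we use the separation idea of \citet{Alon}. Execute the base models in a random order until all members of $V$ that are consistent with the votes seen have the same majority. This never errs on $V$. A vector with the opposite majority differs from $v$ in at least $\gamma N/2$ places, so $\Pr(B>t\mid v)\le e^{h-\gamma t/2}$. Averaging as in Theorem~\ref{thm:upper}(b) gives $\Pr(B>t)\lesssim\min\{1,h/t\}$. Hence $\E[B]\lesssim h\log(eN/h)\le\Phi_N(h,h)$.

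\emph{The hard ensemble.} In both statements $\alpha\le e^{-L}\le1/8$, and in the second $L\le h$. For each $n$ we choose a set of vectors and a conditional distribution of $v$ given $n$. Start with an arbitrary vector of count $n$ and the point mass on it. If $\gamma\le1/8$ and $L\le h$, add the set from Lemma~\ref{lem:verify}(b). In both statements, Lemma~\ref{lem:verify} gives
\begin{equation}\label{eq:first}
\E[B\mid n]\gtrsim\min\{N,L/\gamma\}\qquad\text{for }\gamma\le1/8.
\end{equation}

Now let $\gamma\le\min\{1/8,\sqrt{L/h}\}$. With $u$ as in \eqref{eq:T}, put $d_*=h/(112\log(eu))$, so that
\[
\frac{hu}{\sqrt{\log(eu)}}=\frac{\sqrt{112\,d_*L}}\gamma.
\]
If $d_*\le20L$, then \eqref{eq:first} already gives $\E[B\mid n]\gtrsim T(\gamma)$.

Otherwise, let $d$ be the largest even integer not exceeding $d_*$. Then $10L\le d_*/2\le d\le N/4$, and $k=\lfloor\sqrt{dL/7}\rfloor\ge\sqrt{dL/28}$. Lemma~\ref{lem:search} applies, because
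\[
\frac k{2d}\ge\sqrt{\frac L{112d}}\ge\sqrt{\frac Lh}\ge\gamma.
\]
Moreover,
\[
\frac{2k}{d\gamma}\le u\sqrt{h/d}\le u\sqrt{224\log(eu)}\le(eu)^3,
\]
so the set from that lemma has at most $e^{3d\log(eu)}\le e^{h/2}$ members. Add this set, and mix its distribution equally with the point mass. This preserves \eqref{eq:first} and gives $\E[B\mid n]\gtrsim T(\gamma)$.

Let $V$ be the union of all the chosen sets. Since $e^{h/2}\ge N^4$, we have $|V|\le(N+1)(2e^{h/2}+1)\le e^h$. Take $\mathcal X=V$, let $f_i$ be the $i$-th coordinate, and draw $n$ uniformly.

\emph{Averaging over $n$.} We apply Lemma~\ref{lem:avg} twice. For $x\le1$, restricting the integral of a nonnegative nonincreasing function from $(0,x]$ to $(0,\min\{x,1/8\}]$ loses a factor of at most $8$. Thus \eqref{eq:first} gives
\[
\E[B]\gtrsim\int_0^1\min\{N,L/\gamma\}\,d\gamma=L\log(eN/L).
\]
If $L\ge h$, this is the larger term of $\Phi_N(h,L)$, because $x\log(eN/x)$ is increasing on $[1,N]$. If $L<h$, we substitute $\gamma=\sqrt{L/h}/u$ and note that $T(\gamma)\ge hu/(e\sqrt{\log(eu)})$ for $u\le eN/h$. This gives
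\[
\E[B]\gtrsim\int_0^{\sqrt{L/h}}T(\gamma)\,d\gamma\ge\frac{\sqrt{Lh}}e\int_1^{eN/h}\frac{du}{u\sqrt{\log(eu)}}\gtrsim\sqrt{Lh\log(eN/h)}.
\]
Together, the two bounds give $\E[B]\gtrsim\Phi_N(h,L)$.\qed

\subsection*{Proof of Theorem~\ref{thm:constant} (Leading Constant)}

Flatness implies $h\ge\log N$, so $L\to\infty$. We also have $h=N^{o(1)}$. Fix $\varepsilon\in(0,1/8)$. We prove each bound up to a factor $1+O(\varepsilon)+o(1)$.

\emph{Lower bound.} Let $L/(\varepsilon N)\le\gamma\le\varepsilon$. In \eqref{eq:miss} we then have $k\le(1+\varepsilon)\gamma N/2$. For $q\le\varepsilon N$, the right side of \eqref{eq:miss} is thus at least $e^{-\beta\gamma q}$, for a constant $1\le\beta=1+O(\varepsilon)$. Take $q=(1-\varepsilon)L/(\beta\gamma)\le\varepsilon N$. By \eqref{eq:transfer},
\[
\Pr(B\le q\mid v)\le e^{-\varepsilon L}+e^{-L}=o(1),
\]
and so $\E[B\mid v]\ge(1-o(1))q$. Under a flat distribution, this range of margins contributes $\log(\varepsilon^2N/L)+O(1)=(1-o(1))\log N$ to $\E[1/\gamma]$. The lower bound follows.

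\emph{The strategy.} Let $P$ be uniform on $V$, and set
\[
L'=\log(2/\alpha),\qquad t_0=\lceil N^\varepsilon\rceil,\qquad\delta=N^{-\varepsilon/2},\qquad D=\frac h{\log(1/\delta)}=o(L).
\]
Whenever the votes seen have $P$-probability zero, we execute all the base models. In the first phase, we run Algorithm~\ref{alg} with parameter $L'$ for at most $t_0$ rounds. If it has not stopped, we begin a second phase, whose rounds are as follows.
\begin{enumerate}
\item[(i)] Repeatedly execute the most uncertain base model, until every forecast has conditional error probability at most $\delta$ under $P$. Let $G_s$ be the mean of the resulting forecasts. It is nonzero because $N$ is odd.
\item[(ii)] Execute a uniformly random base model among those forecast to vote $\sign G_s$. With probability $\varepsilon$, also execute a uniformly random one among all $N$. Call the round a \emph{surprise} if either of them contradicts its forecast.
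\item[(iii)] Let $\varphi(x)=x_+/(1+x_+)$, and let $X^\sigma$ be the sum of $\varphi(\sigma G_s)$ over the rounds of this phase. Stop and output $\sigma$ if $(1-\varepsilon)X^\sigma\ge L'+D\log(1/\varepsilon)$.
\end{enumerate}
As long as the votes seen have positive $P$-probability, that probability is at least $e^{-h}$. The argument for \eqref{eq:budget} then shows that there have been at most $D$ surprises, and at most $h/\delta$ executions of type (i) in total.

\emph{Safety.} Fix any $v$, and let $\sigma$ be the wrong answer. If $\sigma G_s>0$, then $N(1+|G_s|)/2$ base models are forecast to vote $\sigma$, but fewer than $N/2$ do. So in every round, a surprise has conditional probability at least $\varphi(\sigma G_s)$. It follows that
\[
\varepsilon^{\#\text{surprises}}\exp\bigl((1-\varepsilon)X^\sigma\bigr)
\]
is a supermartingale that starts at $1$. It is at least $e^{L'}$ when step (iii) outputs $\sigma$. Each phase therefore errs with probability at most $\alpha/2$.

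\emph{Runtime.} By \eqref{eq:avgtail} and \eqref{eq:integrals}, the first phase has expected cost
\[
O\bigl(\Phi_{t_0}(h,L')\bigr)=(O(\varepsilon)+o(1))L\log N.
\]
By \eqref{eq:avgtail}, the second phase is reached with probability at most $N^{-\varepsilon+o(1)}$. Executions of type (i) thus contribute at most $N^{-\varepsilon+o(1)}h/\delta=o(1)$.

For those of type (ii), fix $v\in V$ and condition on the first phase. Let $R$ be the number of rounds in the second phase, and let $e_s$ be the fraction of wrong forecasts in round $s$. A surprise has conditional probability at least $\varepsilon e_s$, so $\E\sum_{s\le R}e_s\le D/\varepsilon$.

Now let $\sigma=\sign\Delta$. Since $|G_s-\Delta|\le2e_s$ and $\varphi$ is $1$-Lipschitz, each round adds at least $\varphi(\gamma)-2e_s$ to $X^\sigma$. This sum never exceeds its stopping threshold by more than $1$. Hence
\[
\varphi(\gamma)\,\E[R]\le\frac{L'+D\log(1/\varepsilon)}{1-\varepsilon}+1+\frac{2D}\varepsilon=\frac{(1+o(1))L}{1-\varepsilon}.
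\]
Step (ii) executes at most $1+\varepsilon$ base models per round on average. Finally, $1/\varphi(\gamma)=1+1/\gamma$ has mean $\log N+O(1)$ under a flat distribution. The total expected cost is at most $(1+O(\varepsilon)+o(1))L\log N$.\qed

\subsection*{Proof of Theorem~\ref{thm:multi} (Weights and Classes)}

Let $y^*$ be the output of the ensemble, and let $\Delta^{yz}$ be the weight of class $y$ minus that of class $z$. The proof of Lemma~\ref{lem:safe} applies to each pair. For $y\ne y^*$ we have $\Delta^{yy^*}\le0$, so $y$ is returned with probability at most $e^{-L}=\alpha/K$. This proves safety.

Every possible vote of $J_s$ still has $P_s$-probability at most $1-\delta_s$. A vote that differs from its forecast has probability at most $1/2$, and hence at most the capped value of $\delta_s$. Also, $|\xi_s^{yz}|\le2$, and $\xi_s^{yz}=0$ when the forecast is right. So Lemma~\ref{lem:budget} holds for every pair.

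If the strategy has not stopped by round $t$, some pair $(y^*,z)$ fails its test in that round, although $\Delta^{y^*z}\ge\gamma$. A union bound over $z$, with $K\le e^L$, gives \eqref{eq:tail} with $26L$ in place of $25L$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged.\qed

\subsection*{Proof of Corollary~\ref{cor:cal} (Calibration)}

Safety follows from Lemma~\ref{lem:safe}. Let $q_1,\dots,q_M$ be the probabilities of the parts. A new vector $v$ falls in a part that contains no calibration vector with probability
\[
\sum_jq_j(1-q_j)^m\le M/m=1/N.
\]
Otherwise $P(v)\ge m^{-1}\eta^{\eta N}(1-\eta)^{(1-\eta)N}=e^{-h}$. Apply Theorem~\ref{thm:upper}(b) and average over the calibration sample.\qed

\subsection*{Proof of Corollary~\ref{cor:forest} (Forests)}

The forest has fewer than $N^2$ splits, so $|V|\le N^{2p}$. Theorem~\ref{thm:upper} with $h=\min\{2p\log N,N\}$ gives the upper bound.

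By Lemmas~\ref{lem:verify}(a) and~\ref{lem:avg}, every ensemble with a flat input distribution has
\[
\Opt(\alpha)\gtrsim L\log(eN/L)\gtrsim L\log N.
\]
A forest of increasing stumps with $N$ distinct thresholds on one feature admits a flat distribution. This settles the case $p\le30L$.

Otherwise, let $d$ be the largest even integer with $2d+1\le p$. Then $10L\le p/3\le d\le N/4$. The groups in the proof of Lemma~\ref{lem:search} do not depend on $n$, and we realize them by trees. The $r$-th model of group $j$ reverses its default vote exactly when $x_{2j-1}\le r\le x_{2j}$, which takes three leaves. The $r$-th remaining model votes $+1$ exactly when $r\le x_{2d+1}$.

Marking a cell reverses one interval of default votes. So this forest realizes the construction of Lemma~\ref{lem:search}, for either sign of $S$, at every count with $\gamma\le k/(2d)$. It also attains every other count, since the groups can independently have any even totals in $[-2w,2w]$. Draw $n$ uniformly, and use the distribution from Lemma~\ref{lem:search} whenever it applies. By Lemma~\ref{lem:avg},
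\[
\Opt(\alpha)\gtrsim\int_0^{k/(2d)}\min\{N,k/\gamma\}\,d\gamma\ge k\log\frac N{2d}\gtrsim\sqrt{pL}\,\log N,
\]
where the last step uses $2d\le\sqrt N$.\qed

\subsection*{Proof of Corollary~\ref{cor:vc} (Dichotomy)}

Theorem~\ref{thm:upper} with $h=N$ always gives $R_{\mathcal F}(N)=O(\sqrt N)$. If the VC dimension is infinite, then $\mathcal F$ shatters $2^N$ points, so some $N$ of its members realize every vote vector. A flat exchangeable distribution and Proposition~\ref{prop:counts} give the matching lower bound.

If the VC dimension is $d<\infty$, then the dual class has VC dimension less than $2^{d+1}$ \citep{Assouad}. By the lemma of \citet{Sauer}, $|V|\le(N+1)^{2^{d+1}}$. Theorem~\ref{thm:upper} now gives $R_{\mathcal F}(N)=O(\log N)$.

It remains to show that $R_{\mathcal F}(N)=\Omega(\log N)$. Call a subset of $\mathcal X$ \emph{large} if it contains infinitely many points that $\mathcal F$ separates pairwise. The set $\mathcal X$ is large because $\mathcal F$ is infinite. On any large set some member of $\mathcal F$ is nonconstant, and one of its two level sets is large.

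Let $r$ be the largest integer with $2^{r+2}\le N$, and let $\mathcal X_{r+1}=\mathcal X$. For $j=r+1,\dots,1$, choose $g_j\in\mathcal F$ that is nonconstant on $\mathcal X_j$. Negate it if necessary, so that $\mathcal X_{j-1}:=\{\x\in\mathcal X_j:g_j(\x)=-1\}$ is large. Pick $\x_j\in\mathcal X_j\setminus\mathcal X_{j-1}$.

The ensemble consists of $2^j$ copies of $g_j$ for $1\le j\le r$, completed by copies of $\pm g_{r+1}$ whose votes on $\mathcal X_r$ sum to $2^{r+1}-1$. For $k\le r$, we have $g_k(\x_k)=+1$ and $g_j(\x_k)=-1$ for all $j>k$. The total vote at $\x_k$ therefore lies between $2^{k+1}$ and $2^{k+2}$, and its margin lies between $2^{k-r}/4$ and $2^{k-r}$.

Give $\x_k$ probability $2^{k-r-1}$ for $k<r$, and give the remaining probability to $\x_r$. The points $\x_1,\dots,\x_k$ have total probability at most $2^{k-r}$, so this distribution is $4$-regular. By Lemma~\ref{lem:verify}(a), each $k\le r-3$ contributes at least $2^{k-r-1}\cdot2^{r-k}/128=1/256$ to the expected runtime. Hence $R_{\mathcal F}(N)\ge(r-3)/256$.\qed

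\end{document}
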